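# Best Conditioned DC Decompositions of Piecewise Linear Functions: Decidable in Two Variables, Undecidable in Three

Claude

*Autonomous unpublished manuscript*

**Abstract:** Griewank and Walther split a piecewise linear function $f:\mathbb R^n\to\mathbb R$ into a convex and a concave polyhedral part and measure the cancellation between them by a condition number. They leave open how a poorly conditioned pair can be reduced. We show that reduction to the best possible condition number $\kappa^*(f)$ breaks down exactly at $n=3$. For $n\le2$, a finite $\kappa^*(f)$ is attained by polyhedral parts and can be computed from rational data. For $n=3$ we give an explicit function with rational coefficients and $\kappa^*(f)=11-2/(60\log_23-1)$. Each of its optimal decompositions contains a logarithm. Our main result is that for every fixed $n\ge3$ it is undecidable whether $\kappa^*(f)\le3$. The same holds for the infimum over polyhedral decompositions.

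**Keywords:** DC function; piecewise linear function; condition number; undecidability

## 1. Introduction and Notation

A continuous function $f:\mathbb R^n\to\mathbb R$ with finitely many affine pieces has many decompositions

$$f=\tfrac12(\check f+\hat f)\qquad\text{with }\check f\text{ convex and }\hat f\text{ concave.}$$

They correspond to the *radii* $\delta f=\frac12(\check f-\hat f)$, that is, to the functions for which $\delta f+f$ and $\delta f-f$ are convex. A decomposition is *polyhedral* if its parts are piecewise linear. Griewank and Walther [1] obtain one cheaply from any abs-linear form of $f$, which is an evaluation procedure made of affine operations and absolute values. They assess it by the condition number

$$\kappa(\check f,\hat f)=\sup_x\frac{|\check f(x)|+|\hat f(x)|}{|\check f(x)+\hat f(x)|}=\sup_x\max\Big\{1,\frac{|\delta f(x)|}{|f(x)|}\Big\},\tag{1}$$

where we read $0/0$ as $1$. In [1, Section 2] they compare the growth of the two parts to that of an unreduced fraction, and they leave open whether there is a counterpart of cancelling common factors.

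### The Best Possible Conditioning

Any such cancellation is limited by the infimum $\kappa^*(f)$ of (1) over all decompositions. We write $\kappa_{\rm pol}(f)\ge\kappa^*(f)$ for the infimum over polyhedral ones. A finite $\kappa^*(f)$ is attained, because a pointwise bounded sequence of convex radii has a convergent subsequence [2, Theorem 10.9]. We ask whether polyhedral parts attain it, and whether an algorithm can determine it.

The closest earlier work on piecewise linear functions minimizes the number of pieces. Tran and Wang [3] do so for conewise linear functions in the plane. Brandenburg, Grillo and Hertrich [4] show that the decompositions subordinate to a fixed polyhedral complex form a polyhedron, which makes the search finite. For polynomials, Ahmadi and Hall [5] prove that optimizing over decompositions is NP-hard. Our results show that, for conditioning in three or more variables, no choice of a finite complex need suffice and no exact algorithm exists.

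Throughout, $\|\cdot\|$ is the $\ell_1$ norm, and distances and Lipschitz constants refer to it. Algorithms receive $f$ as an abs-linear form with rational coefficients. For positive $f$ we describe a decomposition by $h=-\hat f/2$. Then $h$ and $h+f$ are convex, $\delta f=f+2h$, and for $L\ge0$

$$\kappa\le1+2L\iff-(1+L)f\le h\le Lf.\tag{2}$$

Section 2 settles the planar case. In Section 3 we construct small bumps that force prescribed kinks into $h$. Three of them yield the explicit example of Section 4. Section 5 contains the undecidability proof, and Section 6 collects the results and the remaining questions.

## 2. Optimizing the Radius in the Plane

The maximum of two radii is again a radius. This suggests taking the largest radius below a given bound, a classical device for DC functions, see [6]. In the plane its kinks turn out to run between finitely many points, much as in the reduction of cable webs in [7].

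**Theorem 1** (Polyhedral optimum in the plane). *Let $f:\mathbb R^2\to\mathbb R$ and $|f|$ be affine on the cells of an arrangement of $m$ lines. For every radius $\delta f$ with $|\delta f|\le c|f|$ there is a radius $r$ with $\delta f\le r\le c|f|$ that is a maximum of at most $(m+4)^8$ affine functions. Hence, for $n\le2$, a finite $\kappa^*(f)$ is attained by a polyhedral decomposition. For rational data it is a computable algebraic number, and the inequality $\kappa^*(f)\le c$ is decidable.*

**Proof.** Let $Q=[-R,R]^2$ and let $T$ be the vertex set of its subdivision by the lines. Consider all continuous $r$ on $Q$ such that $r\pm f$ are convex and $r\le c|f|$ on $T$. By convexity they satisfy $r\le c|f|$ on $Q$. Their supremum $r_R\ge\delta f$ is lower semicontinuous. It is also upper semicontinuous [2, Theorem 10.2], so it belongs to the same class.

For $x\in Q\setminus T$, let $N$ be the intersection of $Q$ with a small closed disc about $x$. On $N$ we have $f=\text{affine}\pm|\lambda|$ with $\lambda$ affine, possibly zero. There the convexity of both $r\pm f$ is equivalent to that of $r-|\lambda|$. We call $\psi=r_R-|\lambda|$ the local function. On overlaps, local functions differ locally by affine terms.

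*Step 1: each $x\in Q\setminus T$ is the midpoint of a segment in $Q$ on which $\psi$ is affine.* Otherwise $(x,\psi(x))$ is an extreme point of the epigraph over $N$. It can then be separated from the convex hull of the epigraph over $N\setminus N'$, where $N'$ is the concentric open disc of half the radius. This gives an affine $\ell$ with $\ell(x)>\psi(x)$ and $\ell\le\psi$ on $N\setminus N'$. Adding $\max(0,\ell-\psi)$ to $r_R$ on $N$ contradicts maximality.

*Step 2: $r_R$ is affine near every $x\in Q$ that lies on no line through two points of $T$.* Extend the segment of Step 1 to a maximal open segment $(a,b)\subset Q\setminus T$ along which the local functions are affine. One endpoint, say $a$, is not in $T$. Step 1 gives a segment through $a$, which by maximality is not parallel to $b-a$.

That segment and an initial part of $[a,b]$ span a triangle. On it $\psi$ lies below its affine interpolant and meets it at interior points, so the two agree. Thus $\psi$ is affine near some point of $(a,b)$.

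This property spreads along $(a,b)$. Indeed, if $\psi=\ell$ near one point of the segment within some $N$, then $\ell\le\psi$ on $N$. The convex set $\{\psi=\ell\}$ contains that neighborhood and all of $(a,b)\cap N$, so it is a neighborhood of each point of $(a,b)$ interior to $N$. Since $f$ is affine near $x$, Step 2 follows.

*Step 3: passage to the plane.* We have $|T|\le(m+4)^2/2$, so $r_R$ is a maximum of $(m+4)^8$ affine functions $\ell_{R,i}$, each at most $c|f|$ on $Q$. Choose $R\to\infty$ so that each $\ell_{R,i}(0)$ converges or tends to $-\infty$.

In the first case the gradients are bounded and may be assumed to converge. In the second case $\ell_{R,i}(x)\le\frac12(\ell_{R,i}(0)+c|f(2x)|)\to-\infty$ for all $x$. The first case occurs because $r_R\ge\delta f$, and the pointwise limit is the required $r$.

With the number of pieces bounded, $\kappa^*(f)\le c$ is a first-order formula over the reals, and Tarski's quantifier elimination [8] applies. For $n=1$ one adds a dummy variable. □

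## 3. Forcing Kinks into the Concave Part

In $\mathbb R^3$ a kink surface can end along a segment, and the restriction of $h$ to that segment is an entire unknown function of one variable. The following construction lets us impose inequalities between such functions.

**Definition 1.** *A hinge consists of a segment $X\subset\mathbb R^3$, a nonconstant affine function $\lambda$ vanishing on $X$, and a vector $d$ that is parallel to the plane $\lambda=0$ but not to $X$. All data are rational.*

Fix a rational affine $\mu$ with $\mu=0$ on $X$ and $\mu(x+d)=\mu(x)+1$. For $0<\varepsilon<1$ put

$$\begin{aligned}\nu(x)&=\max\{\operatorname{dist}(x-\mu(x)d,X)-\varepsilon\mu(x),\ \mu(x)-\varepsilon\}+\varepsilon^2\mu(x),\\ \zeta&=\max(|\lambda|,\varepsilon\nu),\qquad\phi=\max(0,\varepsilon^3\mu-\zeta).\end{aligned}$$

These functions are piecewise linear, and $\nu$, $\zeta$ and $\zeta+\phi$ are convex. The bump $\phi$ vanishes on $X$ and outside the polytope

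$$U=\{x^0+\tau(d+e):\ x^0\in X,\ 0\le\tau\le\varepsilon,\ \|e\|\le\varepsilon\}.$$

Now take finitely many hinges with disjoint segments $X_j$, and put $\Phi=\sum_j\phi_j$. Given $C\ge1\ge\gamma>0$, we call $\varepsilon$ *admissible* if

- the $U_j$ are pairwise disjoint and $4C\varepsilon(\|d_j\|+1)\le\gamma$ for all $j$;
- each $\varepsilon\nu_j$ is $\gamma$-Lipschitz and at most $\gamma/2$ on $\bigcup_iU_i$.

All sufficiently small $\varepsilon$ are admissible, and a rational one can be computed. We assume admissibility from now on.

**Lemma 1** (Forced kinks). *Let $f=F+\Phi$, and suppose that the points near which $F$ is affine are dense in each plane $\lambda_j=0$. If $h$ and $h+f$ are convex, then for every $x\in X_j$ there is an affine $\ell$ with*

$$\ell(x)=h(x)\qquad\text{and}\qquad\ell+|\lambda_j|\le h\ \text{ on }\mathbb R^3.\tag{3}$$

**Proof.** For small $\tau>0$ we have $\nu_j(x+\tau d_j)=(\varepsilon^2-\varepsilon)\tau<0$. Hence $\Phi=\varepsilon^3\mu_j-|\lambda_j|$ near $x+\tau d_j$. So $x$ is a limit of points $x'$ of the plane near which $f+|\lambda_j|$ is affine.

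Near such a point $h-|\lambda_j|$ is convex and has a supporting affine function $\ell'$. Both $\ell'\pm\lambda_j$ support $h$ at $x'$ locally, and therefore globally. Subgradients are locally bounded, so we may pass to the limit $x'\to x$. □

For the converse we prescribe one convex function per hinge and take their maximum.

**Lemma 2** (Gluing). *Let each $v_j$ be the maximum of a compact family of affine functions, let $v_j\pm\lambda_j$ be $C$-Lipschitz, and put $h_j=v_j+|\lambda_j|$. Suppose that each ordered pair $i\ne j$ satisfies one of the following conditions.*

*(a) $h_i\le h_j-\gamma$ on $X_j$.*

*(b) On $X_j$ we have $h_i\le h_j$ and $\sigma\lambda_i\ge\gamma$ for a sign $\sigma$. Moreover, $(g-\tilde g)^\top d_j\ge\gamma$ for all subgradients $g$ of $v_j$ and $\tilde g$ of $v_i+\sigma\lambda_i$, taken at arbitrary points.*

*Then $h=\max_j(v_j+\zeta_j)$ and $h+\Phi$ are convex. For every $\theta>0$ there is also a piecewise linear $h_\theta$ with these two properties and $|h_\theta(x)-h(x)|\le\theta(1+\|x\|)$.*

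**Proof.** We first show

$$v_i+\zeta_i\le v_j+\zeta_j\quad\text{on }U_j.\tag{4}$$

Let $x=x^0+\tau(d_j+e)\in U_j$. Between $x^0$ and $x$, each of $h_i$, $h_j$ and $\lambda_i$ changes by at most $\gamma/4$. In case (a) we get $v_i+\zeta_i\le h_i+\gamma/2\le h_j$ at $x$. In case (b) we have $\zeta_i(x)=\sigma\lambda_i(x)$. Taking $g$ at $x^0$ and $\tilde g$ at $x$ gives

$$v_j(x)-v_i(x)-\zeta_i(x)\ge h_j(x^0)-h_i(x^0)+\tau(\gamma-2C\varepsilon)\ge0.$$

This proves (4). As the $U_j$ are disjoint, it follows that $h+\Phi=\max_j(v_j+\zeta_j+\phi_j)$, which is convex.

For the last assertion, add the same small multiple of $\sum_{l\ne j}\operatorname{dist}(\cdot,U_l)$ to each $v_j$. This makes (4) strict on the compact set $U_j$. It therefore survives when the affine families are replaced by sufficiently dense finite subfamilies. □

## 4. An Example with a Logarithmic Concave Part

Consider the following three hinges, whose segments are traced by $P_j(t)$.

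| $j$ | $P_j(t)$ | range of $t$ | $\lambda_j$ | $d_j$ | $\mu_j$ |
|---|---|---|---|---|---|
| 1 | $(t,t,t)$ | $[1,6]$ | $x_2+3x_3-4x_1$ | $(0,-3,1)$ | $x_3-x_1$ |
| 2 | $(t,3t,1-t)$ | $[1,2]$ | $3(x_1+x_3-1)$ | $(0,1,0)$ | $x_2-3x_1$ |
| 3 | $(t,60-t,t/2)$ | $[2,6]$ | $4(60-x_1-x_2)$ | $(0,0,-1)$ | $x_1/2-x_3$ |

Take $\varepsilon=10^{-4}$. Each $\nu_j$ is $6$-Lipschitz and vanishes on $X_j$, and $\|x\|<64$ on all $U_j$. Hence $\varepsilon$ is admissible for $C=5$ and $\gamma=1/5$. We put

$$f(x)=\max(64,\|x\|)+\Phi(x)\tag{5}$$

and abbreviate

$$\Delta=\frac1{60\log_23-1}=0.010627\ldots,\qquad\eta=\frac{120\Delta}{\ln2}=\frac{2+2\Delta}{\ln3}=1.8398\ldots$$

**Theorem 2** (No polyhedral optimum). *The function (5) satisfies $\kappa^*(f)=\kappa_{\rm pol}(f)=11-2\Delta$. Every decomposition attaining this value has*

$$\hat f(t,t,t)=2\eta\ln t+2(1-5\Delta)t+\mathrm{const}\qquad\text{for }1\le t\le6.$$

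*In particular, every polyhedral decomposition of $f$ can be strictly improved by another polyhedral one.*

**Proof.** *Lower bound.* Suppose $\kappa\le1+2L$. By (2), the convex function $h$ is $L$-Lipschitz. With $a=\nabla\lambda_j$, the gradient $g$ of $\ell$ in (3) therefore satisfies $|g_i|\le L-|a_i|$. For $x\in X_j$ and any $y$ this gives

$$h(x)-h(y)\le\sum_i(L-|a_i|)\,|x_i-y_i|-|\lambda_j(y)|.$$

We use four instances, the first two for $t\in[1,2]$ and the others for $t\in[2,6]$:

$$\begin{aligned}h(P_1(t))-h(P_2(t))&\le(4L-12)t+6-L,\\h(P_2(t))-h(P_1(3t))&\le(L-6)(6t-1),\\h(P_1(t))-h(P_3(t))&\le60(L-2)+(4-\tfrac32L)t,\\h(P_3(t))-h(P_1(t/2))&\le(L-8)(60-t).\end{aligned}$$

Adding them in pairs shows that $r(t)=h(P_1(t))+(5L-24)t$ obeys

$$r(t)-r(3t)\le12-2L\ \text{ on }[1,2],\qquad r(t)-r(t/2)\le120(L-5)\ \text{ on }[2,6].\tag{6}$$

The map that triples $t\in[1,2)$ and halves $t\in[2,6)$ rotates $\ln t$ by $\ln3$ modulo $\ln6$. Rational maps of this kind are known from [9]. All orbits are dense, and the two branches occur in the ratio $\ln2:\ln3$. Averaging (6) along an orbit gives

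$$(12-2L)\ln2+120(L-5)\ln3\ge0,$$

that is, $L\ge5-\Delta$. If $L=5-\Delta$, then (6) says that the continuous function $r(t)+\eta\ln t$ never decreases along an orbit. By density it is constant, which is the asserted formula.

*Upper bound.* Let $L=5-\Delta$ and $q(t)=-\eta\ln t-(1-5\Delta)t$. Write $q_J$ for the maximum of the tangents to $q$ at the points of $J$, and put

$$\begin{aligned}v_1&=q_{[1,6]}(x_1)-(L-1)(x_2-x_1)+(L-3)(x_3-x_1),\\v_2&=q_{[3,6]}(x_2)-(6-L)(2x_2-1)-(L-3)(x_1+x_3-1),\\v_3&=q_{[1,3]}(x_3)-(8-L)(60-2x_3)-(L-4)(60-x_1-x_2).\end{aligned}$$

The only nonconstant partial derivatives are

$$\partial_1v_1\in[-0.79,0.75],\qquad\partial_2v_2\in[-3.59,-3.27],\qquad\partial_3v_3\in[3.23,4.47].$$

Hence $v_j\pm\lambda_j$ is $L$-Lipschitz and $v_j$ is $(L-\gamma)$-Lipschitz. Substitution verifies condition (b) for four pairs.

- On $X_1$ we have $h_1=q$, $h_2=q_{[3,6]}$, $h_3=q_{[1,3]}$ and $\lambda_2,\lambda_3\ge3$. Along $d_1$ the slope of $v_1$ is $4L-6>13.9$. The slopes of $v_2+\lambda_2$ and $v_3+\lambda_3$ are below $11.8$ and $13.5$.
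- On $X_2$ we have $h_1=h_2$ and $\lambda_1\le-1$. Along $d_2$ the slope of $v_2$ is at least $-3.59$, and that of $v_1-\lambda_1$ is $-L$.
- On $X_3$ we have $h_1=h_3$ and $\lambda_1\ge39$. Along $d_3$ the slope of $v_3$ is at least $-4.47$, and that of $v_1+\lambda_1$ is $-L$.

The remaining two pairs satisfy (a), because

$$\begin{aligned}(h_2-h_3)(P_2(t))&=(8+20\Delta-\eta)t-\eta\ln t-6-8\Delta>0.28,\\(h_3-h_2)(P_3(t))&=\eta\big(9+\ln(3/t)-t/6\big)-(2-5\Delta)t>1.7.\end{aligned}$$

Both expressions are monotone, with minima at $t=1$ and $t=6$, respectively.

Lemma 2 now provides an $L$-Lipschitz $h$ such that $h$ and $h+f$ are convex. After subtracting $h(0)$ we have $|h|\le Lf$, so $\kappa\le1+2L$ by (2). The approximations $h_\theta$ show that $\kappa_{\rm pol}(f)$ has the same value. □

## 5. Encoding Probabilistic Automata in Three Variables

A *simple probabilistic automaton* has finitely many states, an initial state $i_0$, a set of accepting states and letters $1,\dots,k$. On reading $a$ in state $i$, it moves to $i_-(a)$ or $i_+(a)$ with probability $\frac12$ each. The two successors may coincide. Let $V_i(w)$ be $\frac12$ minus the probability of accepting the word $w$ from state $i$, so that

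$$V_i(aw)=\tfrac12\big(V_{i_-(a)}(w)+V_{i_+(a)}(w)\big).$$

We use the theorem of Paz [10] in the form given by Gimbert and Oualhadj [11]: it is undecidable whether a simple probabilistic automaton accepts some word with probability greater than $\frac12$. Equivalently, one cannot decide whether

$$V_{i_0}(w)\ge0\quad\text{for all words }w.\tag{V}$$

**Theorem 3** (Undecidability). *From a simple probabilistic automaton one can compute a rational abs-linear form of a function $f:\mathbb R^3\to(0,\infty)$ with the following properties.*

*(i) If (V) holds, then $\kappa^*(f)=\kappa_{\rm pol}(f)=3$, and no polyhedral decomposition attains this value.*

*(ii) If (V) fails, then $\kappa_{\rm pol}(f)\ge\kappa^*(f)>3$.*

*Hence, for every fixed $n\ge3$, both $\kappa^*(f)\le3$ and $\kappa_{\rm pol}(f)\le3$ are undecidable.*

The proof occupies the rest of this section.

### 5.1. Inequalities in One Variable

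We write a word into the digits of a real number and let the automaton read it back. Etessami and Yannakakis [12] use a stack in this way for recursive Markov decision processes.

Add a state $o$ with $V_o\equiv0$ whose successors are all $o$. Add also a symbol $0$ that leads from every state to $o$ but never occurs in words. The states so far are the *reading states*. We further introduce *writing states* $s_1,\dots,s_k$. For an integer $B\ge4(k+1)$ put

$$I=[-1,k+1],\qquad p=B^{-2},\qquad\psi_a(t)=a+t/B,\qquad\psi_w=\psi_{w_1}\circ\dots\circ\psi_{w_{|w|}}.$$

Then $\psi_a(I)\subset[a-\frac14,a+\frac14]$. Let $\rho_{i,0}=pV_i(\emptyset)$ and $\rho_{i,a}=0$ for $a\ge1$. With one unknown function on $I$ per state, consider

$$\begin{aligned}u_i(\psi_a(t))&\le\tfrac p2\big(u_{i_-(a)}(t)+u_{i_+(a)}(t)\big)+\rho_{i,a}&&(i\text{ reading},\ 0\le a\le k),\\u_{s_a}(t)&\le\tfrac p2\big(u_{s_1}(\psi_a(t))+u_{s_{a+1}}(t)\big)&&(1\le a\le k),\end{aligned}\tag{7}$$

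where $u_{s_{k+1}}$ stands for $p^2\min(u_o,u_{i_0})$.

**Lemma 3.** *Every bounded solution of (7) has $u_{s_1}(0)\le0$. If $u_{s_1}(0)=0$, then (V) holds and $u_o(\psi_w(0))=0$ for all words $w$.*

**Proof.** Put $t_w=\psi_w(0)$. From $u_o(0)\le pu_o(0)$ we get $u_o(0)\le0$. Induction on $|w|$ then gives $u_i(t_w)\le p^{|w|+1}V_i(w)$ for all reading states. In particular $u_{s_{k+1}}(t_w)\le0$.

If the supremum $M$ of all $u_{s_a}(t_w)$ were positive, (7) would give $M\le pM$. So all these values are nonpositive, and if the left side of the second line of (7) vanishes at $t_w$, both terms on the right vanish. Starting from $u_{s_1}(0)=0$, we reach $u_{s_{k+1}}(t_w)=0$ for every $w$. Hence $u_o(t_w)=0$ and $0\le u_{i_0}(t_w)\le p^{|w|+1}V_{i_0}(w)$. □

### 5.2. Placing the Hinges

The construction has three large integer parameters $K$, $B$ and $\Lambda$, which will be fixed in this order. We use the pairwise skew lines

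$$Z_-(\tau)=(2\tau,0,-1),\qquad Z_+(\tau)=(0,2\tau,1),\qquad S(\tau)=(\tau,\tau,0).$$

Note that $S(\tau)$ is the midpoint of $Z_-(\tau)$ and $Z_+(\tau)$.

Each state gets four copies, labelled by a side (left or right) and a sign. The copies receive distinct *addresses* $b\in(k+3)\mathbb Z$, with all left addresses smaller than all right ones. The intervals $b+I$ are then at least $1$ apart. With $t$ ranging over $I$, the hinge segments are as follows.

- A reading copy has the *central* hinge $S(b+t)$ and the *outer* hinges $Z_\pm(b+a+t/B)$ for $0\le a\le k$.
- A writing copy has the central hinge $S(b+t/B)$ and the outer hinges $Z_\pm(b+t/B)$. For a copy of $s_k$, we call $Z_+(b+t/B)$ its *test* hinge.
- A copy of $s_k$ also has two *auxiliary* hinges $Z_+(b\pm1+t/B)$ and two *remote* hinges
$$E_-(t)=(K+t/B,\ b-1,\ 0),\qquad E_+(t)=E_-(t)+(-p,2,0).$$

For large $K$ these segments are disjoint. A hinge at height $x_3=z\in\{-1,0,1\}$ gets $\lambda=\Lambda(x_3-z)$. The directions $d_j$ are chosen in Section 5.3.

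A *link* joins a parametrized source $X(t)$ to a parametrized target $Y(t)$ and carries a constant $\rho$. The copy with address $b$ has the following links.

| state | source $X(t)$ | target $Y(t)$ | $b'$ belongs to |
|---|---|---|---|
| reading $i$ | $Z_\pm(b+a+t/B)$ | $S(b'+t)$ | $i_\pm(a)$ |
| $s_a$ | $Z_-(b+t/B)$ | $S(b'+\psi_a(t)/B)$ | $s_1$ |
| $s_a$, $a<k$ | $Z_+(b+t/B)$ | $S(b'+t/B)$ | $s_{a+1}$ |
| $s_k$ | $Z_+(b+t/B)$ | $E_\pm(t)$ | |
| $s_k$ | $E_\pm(t)$ | $Z_+(b\pm1+t/B)$ | |
| $s_k$ | $Z_+(b-1+t/B)$ | $S(b'+t)$ | $o$ |
| $s_k$ | $Z_+(b+1+t/B)$ | $S(b'+t)$ | $i_0$ |

We take $\rho=\rho_{i,a}$ in the first row and $\rho=0$ otherwise. The address $b'$ is that of the copy on the side opposite to $b$ whose sign matches the line $Z_\pm$ of the source. Thus all links into a given central hinge come from the same line and the same side.

Next we define a reference function $\bar q$ on the hinges. On outer and auxiliary hinges let

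$$\bar q(Z_\pm(c+t/B))=c^2+2ct/B+\alpha t^2,$$

with a separate coefficient $\alpha$ for each hinge. On remote hinges let

$$\bar q(E_-(t))=\tfrac12\big(K^2+(b-1)^2\big)+Kt/B+p^2t^2,\qquad\bar q(E_+(t))=\bar q(E_-(t))+2b-pK.$$

On a central hinge, $\bar q(S(\tau))$ is $\tau^2$ for a reading copy and the mean of $\bar q(Z_\pm(\tau))$ for a writing copy. We choose the coefficients $\alpha$ so that

$$\bar q(X(t))-p\,\bar q(Y(t))\quad\text{is affine in }t\text{ for every link.}\tag{8}$$

This gives $\alpha=p^3$ on test hinges. It gives $\alpha=p$, and hence $\bar q(Z_\pm(\tau))=\tau^2$, on auxiliary hinges and on the outer hinges of reading copies. Every other $\alpha$ must be $p$ or $p^2$ times the mean of two coefficients. This linear system is a contraction, so it has a unique rational solution, with $0\le\alpha\le p$.

The kinks at the three heights are described by

$$H_0(x)=\Lambda|x_3|,\qquad H_{\pm1}(x)=\Lambda\max(\pm x_3,\ \pm3x_3-2),\qquad H=\max(H_{-1},H_0,H_1).$$

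For each height $z$, the function $H_z-\Lambda|x_3-z|$ is affine, and $H=H_z$ on the slab $|x_3-z|\le1$.

For every link and both endpoints $t$ of $I$ we define an *anchor* $\omega$ and a bound $\beta_\omega$ by

$$\omega=\frac{X(t)-pY(t)}{1-p},\qquad\beta_\omega=H(\omega)+\frac{\bar q(X(t))-p\,\bar q(Y(t))+\rho}{1-p}.\tag{9}$$

Anchors have height $\pm1/(1-p)$ or $-p/(1-p)$, so none lies in a plane $\lambda_j=0$. Finally, let $x^*=S(b)$ for one fixed copy of $s_1$.

**Lemma 4.** *Let $h$ be convex, satisfy (3) on all hinges, and satisfy $h(\omega)\le\beta_\omega$ at all anchors. Then $h(x^*)\le\bar q(x^*)$. In case of equality, (V) holds and $h$ is not piecewise linear.*

**Proof.** By (3), at each point of a hinge the function $h-H$ has an affine support that is valid throughout the corresponding slab. Put $u=h-H-\bar q$ on the hinges. Applying this to the midpoint $S(\tau)$ gives

$$u(S(\tau))\le\tfrac12\big(u(Z_-(\tau))+u(Z_+(\tau))\big)$$

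whenever all three points lie on hinges.

By (8) and convexity, the bound in (9) holds for all $t\in I$. Since $X(t)=pY(t)+(1-p)\omega$, every link yields

$$u(X(t))\le p\,u(Y(t))+\rho.\tag{10}$$

For each state, take the maximum of $u$ over the central hinges of its four copies, as a function of $t$. By the table of links, these maxima solve (7), and Lemma 3 applies. In case of equality, some copy of $o$ has $h(S(\tau))=\tau^2$ for infinitely many $\tau$. No piecewise linear function does this. □

### 5.3. Constructing the Supporting Functions

We now prepare the input for Lemma 2. Fix a $C^2$ function $\xi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. For reading states put

$$u_i^\circ(t)=\sum_wp^{|w|+1}V_i(w)\,\xi(\psi_w^{-1}(t)).$$

The terms have disjoint supports in $I$. Since $pB^2=1$, the series converges in $C^1$. Its values, its derivative and the Lipschitz constant of its derivative are all $O(p)$. If (V) holds, then $u_{i_0}^\circ\ge0$.

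We define a function $q$ on the hinges. For a copy of a reading state $i$ and all $t\in I$, let

$$\begin{aligned}q(S(b+t))&=(b+t)^2+u_i^\circ(t),\\q(Z_\pm(b+t))&=(b+t)^2+pV_i(\emptyset)\xi(t)+p\sum_{a=1}^ku^\circ_{i_\pm(a)}(\psi_a^{-1}(t)).\end{aligned}$$

For a copy of $s_k$, let $q=\bar q+pu^\circ_{i_0}(t)$ at $Z_+(b+1+t/B)$ and $q=\bar q+p^2u^\circ_{i_0}(t)$ at $E_+(t)$. On all other hinges let $q=\bar q$.

For large $B$, the function $q$ is convex and $C^1$ on each of these segments. On central hinges it is the mean of $q(Z_\pm(\tau))$. Moreover, $q-\bar q$ satisfies (10) with equality for every link, except possibly those with target $E_+$.

An affine function on $\mathbb R^3$ can be prescribed freely on two skew lines and is then unique. This lets us attach to each hinge a compact family of affine functions, called its *pieces*.

- For each point $S(\tau)$ of a central hinge, take the function tangent to $q$ at both $Z_\pm(\tau)$. It is also tangent to $q$ at $S(\tau)$.
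- For any other hinge and each $t\in I$, take the function tangent to $q$ at the points $X(t)$ and $Y(t)$ of its link. For a test hinge use the link to $E_-$.

A test piece increases by $2b-pK$ along $B(X'-pE_-')=(-p,2,0)$. It is therefore also tangent to $\bar q$ at $E_+(t)$.

Let $\pi_j$ be the maximum of the pieces of hinge $j$, let $z_j$ be its height, and put

$$h_j=\pi_j+H_{z_j},\qquad v_j=h_j-|\lambda_j|.$$

Then $v_j-\pi_j$ is affine and $\pi_j=q$ on $X_j$. Taking tangents in (8) shows that $h_j(\omega)=\beta_\omega$ at the anchors of all links leaving $j$.

We say that $i$ *precedes* $j$ if a link leads from $i$ into $j$, or if $i$ is central and $j$ is one of its outer hinges. In that case the pieces of $i$ are tangents to a convex function that equals $q$ on $X_j$, so

$$h_i\le h_j\quad\text{and}\quad|\lambda_i|=\Lambda\qquad\text{on }X_j.\tag{11}$$

The one exception is $X_j=E_+$, where they are tangents to $\bar q$. There (11) follows from (V). **This is the only use of (V) in the construction.**

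The remaining inequalities are strict, so we can check them in the limit $B\to\infty$ with $K$ fixed. The values and slopes of $q$ tend to those of $\tau^2$ along $S$ and $Z_\pm$, and to those of $\frac12(x_1^2+x_2^2)$ along remote hinges. Each source of a link shrinks to a point, and its anchors tend to that point. All errors are $O(1/B)$. The limiting pieces are as follows.

| piece | gradient in $(x_1,x_2)$ | tangent to the parabola at |
|---|---|---|
| central | $(\tau,\tau)$ | $S(\tau)$, $Z_\pm(\tau)$ |
| $Z_+(c)\to S(\tau)$ | $(2\tau-c,\ c)$ | $Z_+(c)$, $S(\tau)$ |
| $Z_-(c)\to S(\tau)$ | $(c,\ 2\tau-c)$ | $Z_-(c)$, $S(\tau)$ |
| test | $(K,\ b)$ | $Z_+(b)$ |
| remote | $(K,\ b\pm1)$ | $Z_+(b\pm1)$ |

*Values.* Suppose that $i\ne j$, that $i$ does not precede $j$, and that $|z_i-z_j|\le1$. For large $K$, the limiting pieces of $i$ lie at least $1$ below $q$ on $X_j$. There are four cases.

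1. If the piece is tangent to the parabola on the line carrying $X_j$, its deficit is the squared parameter distance, which is at least $1$.
2. At a remote hinge, the pieces in the first three rows have value $O(K)$, whereas $q\ge K^2/2$.
3. Test and remote pieces are at most $-K^2/2+O(K)$ on the hinges in $S$ and $Z_-$.
4. At a remote point $(K,y,0)$, a remote piece has deficit $\frac12(y-(b\pm1))^2$, and a test piece has deficit $\frac12((y-b)^2-1)$. Both are at least $1$ for the pairs in question.

*Slopes.* For each $j$ there is a horizontal direction $d_j$ along which the limiting pieces of $j$ exceed those of all its predecessors in slope by at least $1$.

1. For a central hinge take one of $\pm(1,-1,0)$. Its own slope is $0$, and the incoming slopes are $\pm2(\tau-c)$. These have a common sign, because all incoming links come from one line and one side.
2. For an outer hinge on $Z_+$ with target on $S$, take one of $\pm(1,0,0)$. The slopes differ by $2\tau-c-\tau'$, where $c,\tau'\in b+I$ and $\tau\in b'+I$. This has constant sign and modulus at least $2$. On $Z_-$ use $\pm(0,1,0)$.
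3. For a test hinge take $(1,0,0)$, and for an auxiliary hinge take $(-1,0,0)$. The difference is $K-O(1)$.
4. For $E_\pm$ take $(0,\pm1,0)$. The difference is $1$.

Fix $K$ accordingly. Then fix $B$ so that these value and slope margins remain at least $\gamma=\frac12$, and so that $\pi_i\le\pi_j$ at the anchors of $j$ for the pairs treated under *Values*.

Two situations remain. If $|z_i-z_j|=2$, then $H-H_{z_i}$ is a positive multiple of $\Lambda$ on $X_j$ and at the anchors of $j$. The same holds at the anchors of $j$ when $i$ precedes $j$. The $\pi_i$ do not depend on $\Lambda$, so a large $\Lambda$ gives condition (a) in the first situation and ensures

$$h_i(\omega)\le\beta_\omega\qquad\text{for all hinges }i\text{ and all anchors }\omega.\tag{12}$$

Let $C\ge1$ bound the Lipschitz constants of all $v_j\pm\lambda_j$. Choose an admissible $\varepsilon$ so small that $\Phi=0$ and $\zeta_j=|\lambda_j|$ at all anchors.

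We have shown that (12) always holds, and that the hypotheses of Lemma 2 hold under (V). The estimates that fix $K$, $B$, $\Lambda$, $C$ and $\varepsilon$ involve only the addresses, the fixed function $\xi$ and the bound $|V_i(w)|\le\frac12$. These parameters can therefore be computed without knowing whether (V) is true.

### 5.4. Forming the Objective

It remains to express the anchor bounds and a lower bound at $x^*$ through the condition number. Define

$$F(x)=\min\Big\{\sum_\omega\theta_\omega\beta_\omega+(C+1)\Big\|x-\sum_\omega\theta_\omega\omega\Big\|:\ \theta\ge0,\ \sum_\omega\theta_\omega=1\Big\}.$$

This is the largest convex $(C+1)$-Lipschitz function with $F(\omega)\le\beta_\omega$ at all anchors. It is piecewise linear and rational. Its epigraph contains no line, and its vertices lie over anchors. So every two-dimensional kink face of $F$ contains an anchor and cannot lie in a plane $\lambda_j=0$. This is the density condition of Lemma 1.

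Let $m$ be the central piece at $x^*$, which is rational and satisfies $m(x^*)=\bar q(x^*)$. Let $m_F$ be a rational affine support of $F$ at $x^*$. Put

$$\ell_0=\tfrac13(m+2m_F),\qquad f=F-\ell_0+\Phi.\tag{13}$$

By (12) we have $m(\omega)<\beta_\omega$ at all anchors, and $m$ is $C$-Lipschitz. Hence

$$f(x)\ge\tfrac13\big(F(x)-m(x)\big)\ge c_0(1+\|x\|)\qquad\text{for some }c_0>0.\tag{14}$$

Thus $f$ is positive, and $\kappa^*(f)$ is finite and attained. An abs-linear form of $f$ is obtained by writing $F$ and the $\nu_j$ as maxima of affine functions and expressing maxima by absolute values.

**Proof of Theorem 3.** By (2), decompositions with $\kappa\le3$ correspond to functions $h$ for which $h$ and $h+f$ are convex and

$$-2f\le h-\ell_0\le f.\tag{15}$$

Suppose such an $h$ exists. The upper bound gives $h(\omega)\le F(\omega)\le\beta_\omega$. Since $\Phi(x^*)=0$, the lower bound gives

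$$h(x^*)\ge3\ell_0(x^*)-2F(x^*)=\bar q(x^*),$$

with strict inequality if $\kappa<3$. By Lemmas 1 and 4, it follows that $\kappa=3$, that (V) holds, and that $h$ is not piecewise linear. This proves (ii) and the negative parts of (i).

Conversely, assume (V) and let $h$ be the function from Lemma 2. Then $h$ and $h+f$ are convex. Moreover, $h$ is $(C+1)$-Lipschitz and satisfies the anchor bounds by (12). So $h\le F$, which gives the upper bound in (15). Since $h\ge m$, we also have

$$h-\ell_0+2f\ge m+2m_F-3\ell_0=0.$$

Hence $\kappa^*(f)=3$. By (14), the approximations $h_\theta$ give $\kappa_{\rm pol}(f)=3$. Adding dummy variables changes neither infimum, which covers $n>3$. □

The decompositions in [1] also have the inclusion property $\hat f\le f\le\check f$. Requiring it replaces $-2f$ by $-f/2$ in (15). With $\ell_0=\frac13(2m+m_F)$ in (13), the same proof shows that the existence of a decomposition with this property and $\kappa\le3$ is undecidable as well.

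## 6. Summary, Conclusions and Outlook

We have determined in which dimensions the conditioning of a DC decomposition can be optimized exactly.

- In one or two variables, a finite best condition number is attained by polyhedral parts and is computable from rational data.
- In three variables, every optimal decomposition of a rational piecewise linear function may involve a logarithm. Polyhedral decompositions can then be improved forever.
- From three variables on, no algorithm decides whether the best condition number is at most $3$.

Thus a cancellation procedure of the kind contemplated in [1] cannot always reach the optimum while keeping the parts polyhedral, however it refines the switching structure.

These results concern the exact optimum and do not exclude procedures that approximate it. Two related questions are not settled here. One is whether the existence of a *polyhedral* decomposition meeting a given bound is decidable in three variables. The other is the minimization of the number of pieces studied in [3,4].
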